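# On the Limits of Parametric Bayesian Learning Games: Every Monotone Game Occurs, but Synergy Needs Four Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a parametric Bayesian learning game, a coalition of data owners is worth the KL divergence of its posterior from the prior. The known limit theory for the Shapley value of these games needs nonsingular Fisher information. We ask which cooperative games can appear in the limit without this condition, when every player can still identify the true parameter alone. For analytic exponential family models, the game divided by the logarithm of the sample size converges to a *rate game*. We show that the rate games are exactly the positive, rational, monotone games. We then show that the number $k$ of parameters controls synergy. For $k\le3$, every rate game is fractionally subadditive. For every $k\ge4$, two players together can be worth more than the sum of their values, and the largest synergy factor lies between $(k-1)/2$ and $k/2$. As a consequence, the Demailly–Kollár subadditivity inequality holds for real log canonical thresholds if and only if the dimension is at most three.

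## 1. Introduction

When several organizations pool their data, a standard way to divide the credit is to define a cooperative game and compute its Shapley value (Shapley, 1953). In Bayesian learning, the natural worth of a coalition is its information gain on the unknown parameter (Sim et al., 2020). Anyone who designs a reward scheme on this basis needs to know what structure the game has. For example, if two laboratories independently measure the same quantity, can their pooled data be worth more than the sum of the parts? More generally: *which cooperative games does Bayesian learning produce when data are plentiful?*

Existing results suggest a small class. Averaged over a parameter drawn from the prior, the information gain is a mutual information, which is submodular for conditionally independent sources (Krause & Guestrin, 2005). At a fixed true parameter, Agussurja, Xu & Low (2022) show that with $m$ data points per player, a coalition $S$ is worth about $\frac k2\log m+\frac12\log|\mathcal I_S|$ plus a constant, where $\mathcal I_S$ is its Fisher information. The leading term is the same for all nonempty coalitions, so the log-determinant governs the differences in Shapley value. Their analysis inverts $\mathcal I_S$. However, the Fisher information can be singular even in an identifiable model (Rotnitzky et al., 2000). By singular learning theory (Watanabe, 2009), the coefficient $k/2$ is then replaced by a *real log canonical threshold*. This number depends on the coalition, so the leading term becomes a game in its own right.

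Our first contribution determines these games completely. Positivity, rationality and monotonicity are the only constraints, even for identifiable Gaussian models with polynomial means.

Our second and main contribution locates the dimension at which synergy begins. Over the complex numbers, thresholds are subadditive in every dimension (Demailly & Kollár, 2001; see also Mustață, 2002). The classical proof restricts a function of two sets of variables to the diagonal. Real thresholds can differ from complex ones (Saito, 2007), and they lack the restriction and semicontinuity properties (see Jaudon, 2026). In two real variables, the proof can be rescued by the stability theorems of Karpushkin (1986) and Phong, Stein & Sturm (1999). Stability is false in three variables (Varchenko, 1976). We prove that subadditivity nevertheless holds there, in its stronger fractional form, and that it fails in four variables. To our knowledge, the three-dimensional inequality is new even for two functions.

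Our third contribution determines the largest synergy factor in every dimension to within an additive $1/2$. We also derive the consequences for Shapley-fair data sharing.

## 2. Singular Bayesian Learning Game

This section states the assumptions and defines the rate game. Let $N=\{1,\dots,n\}$ be the set of players. Let $\Theta\subset\mathbb R^k$ be compact, with the true parameter $\theta^*=0$ in its interior. Player $i$ observes $m$ i.i.d. data points from $F_{i,\theta^*}$.

(**A1**) $F_{i,\theta}$ has density $\exp\{f_i(\theta)^\top x-\psi_i(f_i(\theta))\}$ in a minimal exponential family. The map $f_i$ is analytic near $\Theta$ and takes values in the interior of the natural parameter space.

(**A2**) The players' data are independent given $\theta$.

(**A3**) For every player $i$ and every $\theta\in\Theta\setminus\{\theta^*\}$, $f_i(\theta)\ne f_i(\theta^*)$.

(**A4**) The prior $\Pi$ is supported in $\Theta$. Near $\theta^*$ it has a density that is continuous and positive at $\theta^*$.

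These imply the four assumptions of Agussurja et al. (2022). In particular, by compactness, each player's sample mean gives a uniformly consistent test of $\theta^*$. The basic example is $F_{i,\theta}=\mathcal N(f_i(\theta),I)$, which we call the *Gaussian model with means* $f_i$.

Let $\boldsymbol P^m_S$ be the posterior given the data of coalition $S$. The characteristic function and the Shapley value are
$$\boldsymbol{\mathcal V}^m(S):=\mathrm{KL}(\boldsymbol P_S^m\|\Pi),\qquad \phi(i;V):=\sum_{S\subseteq N\setminus\{i\}}\frac{|S|!\,(n-|S|-1)!}{n!}\,[V(S\cup\{i\})-V(S)].$$

For a nonnegative function $h$ near $0$, its real log canonical threshold is
$$\mathrm{rlct}(h):=\sup\{c\ge0: h^{-c}\text{ is integrable near }0\}.$$
Put $h_i(\theta):=\mathrm{KL}(F_{i,\theta^*}\|F_{i,\theta})$ and $h_S:=\sum_{i\in S}h_i$. For nonempty $S$, the function $h_S$ is analytic, vanishes only at $0$, and has Hessian $\mathcal I_S$ there. The **rate game** is
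$$\Lambda(S):=\mathrm{rlct}(h_S),\qquad\Lambda(\emptyset):=0 .$$
If $\mathcal I_S$ is nonsingular, then $\Lambda(S)=k/2$.

As an example, write $\theta=(x,y)\in\mathbb R^{k-1}\times\mathbb R$. For odd integers $b\ge1$ and $L\ge3$, consider the Gaussian model with means
$$f_1=(y^b-\|x\|^2,\ x_1^L,\dots,x_{k-1}^L),\qquad f_2=(y^b,\ x_1^L,\dots,x_{k-1}^L).\tag{1}$$
Both maps are injective. For $b=1$, each player quickly confines $\theta$ to a hypersurface and learns the remaining coordinates slowly. The two hypersurfaces touch at a single real point, so together the players learn all coordinates much faster. With $k=4$, $b=1$ and $L=13$,
$$\Lambda(\{1\})=\Lambda(\{2\})=\tfrac8{13},\qquad\Lambda(\{1,2\})=\tfrac54>\tfrac{16}{13}.$$

## 3. Convergence and Characterization Results

We treat in turn (a) convergence to the rate game, (b) the set of all rate games, and (c) the rate games with $k$ parameters. Here we explain the results and the ideas behind them. Appendix A contains the proofs.

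The first result is a specialization of Watanabe's theory. We include a short proof for completeness.

**Theorem 1 (Convergence).** *Under A1 to A4, for every coalition $S$,*
$$\boldsymbol{\mathcal V}^m(S)=\Lambda(S)\log m+O_p(\log\log m).$$

Call a game $v$ with $v(\emptyset)=0$ *positive* if $v(S)>0$ for all $S\neq\emptyset$, and *monotone* if $v(S)\le v(T)$ whenever $S\subseteq T$.

**Theorem 2 (Characterization).** *A game is the rate game of a model satisfying A1 to A4 if and only if it is positive, monotone and rational-valued. Every such game is realized by a Gaussian model in which each player's mean is an injective polynomial map.*

In particular, the closure of the set of rate games is the set of all monotone games. The construction gives each coalition $T$ its own quadric cone with vertex $\theta^*$, and different cones share no other real point. Exactly the members of $T$ have difficulty ruling out parameters near the cone of $T$. A coalition $S$ is therefore slowed down by this cone exactly when $S\subseteq T$. Tuning the difficulty gives $\Lambda(S)=\min_{T\supseteq S}v(T)=v(S)$.

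This construction uses many parameters, and our main result shows that some lower bound on their number is unavoidable. A *fractional cover* of $S$ is a family of weights $\beta_T\ge0$ with $\sum_{T\ni i}\beta_T\ge1$ for all $i\in S$. The *synergy factor* $\rho_k$ is the least constant such that
$$\Lambda(S)\le\rho_k\sum_T\beta_T\,\Lambda(T)$$
for all rate games with $k$ parameters, all $S$, and all fractional covers of $S$. A game satisfying these inequalities with constant $1$ is *fractionally subadditive*. For $t\in\mathbb R^n$, write $t(S):=\sum_{i\in S}t_i$.

**Theorem 3 (No synergy with three parameters).** *Under A1 to A4 with $k\le3$, there is $t\in\mathbb R^n_{\ge0}$ such that*
$$t(N)=\Lambda(N)\qquad\text{and}\qquad t(S)\le\Lambda(S)\quad\text{for all }S\subseteq N.$$
*Consequently, $\rho_1=\rho_2=\rho_3=1$.*

The proof is a minimax argument. One side proposes an allocation $t$. The other objects with a way of approaching $\theta^*$ along which the players learn too slowly to justify $t$. After resolving singularities, the objections form a subset of a finite cell complex. This subset is not convex, but we show that it is acyclic, which suffices for a fixed-point theorem.

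Acyclicity over $\mathbb C$ comes from the minimal model program. Smith theory transfers it to the part fixed by complex conjugation. The remaining difficulty is that a variety fixed by conjugation need not have a real point. When $k=3$, the two-dimensional cells correspond to points, and a point fixed by conjugation is real. When $k=4$, they correspond to curves such as the conic $x_1^2+x_2^2+x_3^2=0$, which is the one behind example (1).

**Theorem 4 (Synergy from four parameters on).** *For every $k\ge4$,*
$$\frac{k-1}2\le\rho_k\le\frac k2 .$$
*The lower bound is approached by the ratio $\Lambda(\{1,2\})/(\Lambda(\{1\})+\Lambda(\{2\}))$ in two-player games.*

The lower bound comes from (1). For the upper bound, we restrict the model to a random plane through $\theta^*$. This changes every coalition's rate by a factor of at most $k/2$, and Theorem 3 applies on the plane.

These results also have a purely analytic form, with no assumption of isolated zeros.

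**Corollary 1.** *The inequality $\mathrm{rlct}(h_1+h_2)\le\mathrm{rlct}(h_1)+\mathrm{rlct}(h_2)$ holds for all nonzero nonnegative analytic germs vanishing at $0\in\mathbb R^k$ if and only if $k\le3$.*

We make three remarks. (a) Theorem 3 cannot be strengthened to submodularity, even for $k=2$. Take Gaussian means $x$, $y$ and $xy$, each with $(x^3,y^3)$ appended. Then $\Lambda(\{1,3\})=\Lambda(\{2,3\})=2/3$, while $\Lambda(N)=1$ and $\Lambda(\{3\})\ge1/2$. (b) The bound $k/2$ does not depend on the number of players. (c) There is no conflict with the submodularity of mutual information, because an average over the prior ignores a null set of true parameters.

## 4. Consequences for Shapley-Fair Collaborative Learning

We now translate the results into statements about the players' rewards.

**Corollary 2.** *Under A1 to A4, $\phi(i;\boldsymbol{\mathcal V}^m)/\log m\to\phi(i;\Lambda)$ in probability, and the possible limit vectors are exactly the positive rational vectors. If $k\le3$, then $\phi(i;\Lambda)\le\Lambda(\{i\})$ for every player. For each $k\ge4$, there is a model in which $\phi(i;\Lambda)>\Lambda(\{i\})$ for every player.*

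The two-player framework of Agussurja et al. (2022) equalizes Shapley values by collecting data in a fixed limiting proportion. Bundling $r_i$ data points of player $i$ replaces $h_i$ by $r_ih_i$, which leaves $\Lambda$ unchanged. With two players, the difference in Shapley value equals the difference in stand-alone value. So if $\Lambda(\{1\})\neq\Lambda(\{2\})$, this difference grows like $\log m$ under every fixed proportion. The correction must instead be polynomial. If player $i$ supplies $\lceil m^{1/\Lambda(\{i\})}\rceil$ data points, Theorem 1 reduces the difference to $O_p(\log\log m)$.

## 5. Conclusion and Future Work

Without nonsingular Fisher information, Bayesian learning produces every positive rational monotone game, even when all players are conditionally independent and individually consistent. With at most three parameters it produces only fractionally subadditive games. From four parameters on, the possible synergy grows linearly with the dimension.

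We have not determined $\rho_k$ exactly for $k\ge4$. The case $k=3$ suggests that it equals $(k-1)/2$. It also remains open how many parameters are needed to realize a given game.

## A. Proofs of Theoretical Results

We write $g\asymp g'$ if each is bounded by a constant multiple of the other, near the origin or in the limit under discussion.

We use the following standard fact (Arnold et al., 1988, Ch. 7; Watanabe, 2009). Let $h\not\equiv0$ be a nonnegative analytic germ with $h(0)=0$. Then $\lambda=\mathrm{rlct}(h)$ is a positive rational, and there is an integer $\mu\ge0$ such that, on a small ball $B$ centered at $0$,
$$\mathrm{vol}\{\theta\in B:h\le\varepsilon\}\asymp\varepsilon^{\lambda}|\log\varepsilon|^{\mu},\qquad\int_Be^{-mh}\,d\theta\asymp m^{-\lambda}(\log m)^{\mu}.\tag{2}$$
By the second formula, thresholds add when functions of disjoint sets of variables are added. By definition, $\mathrm{rlct}$ is monotone in $h$, is invariant under $\asymp$, and satisfies $\mathrm{rlct}(h^p)=\mathrm{rlct}(h)/p$.

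### Theorem 1

Let $S\ne\emptyset$ and $u_i:=f_i(\theta)-f_i(0)$. Let $\boldsymbol\xi_i=O_p(1)$ be $\sqrt m$ times the centered sample mean of player $i$. The log-likelihood ratio of $\theta$ against $0$ is
$$\boldsymbol\ell(\theta)=\sqrt m\sum_{i\in S}\boldsymbol\xi_i^\top u_i-m\,h_S(\theta).$$
The Hessian of $\psi_i$ is uniformly positive definite on the convex hull of $f_i(\Theta)$, so $h_i\ge c\|u_i\|^2$ for some $c>0$. With $\boldsymbol U:=\sum_i\|\boldsymbol\xi_i\|^2/(2c)=O_p(1)$, this gives
$$-\boldsymbol U-\tfrac32mh_S\le\boldsymbol\ell\le\boldsymbol U-\tfrac12mh_S .$$

Put $\boldsymbol Z(\beta):=\int e^{\beta\boldsymbol\ell}\,d\Pi$. Outside a small ball, $h_S$ is bounded away from zero by A3. Inside it, $\Pi$ is comparable to Lebesgue measure by A4. Hence (2) gives, for $\beta\in\{1/2,1\}$,
$$\log\boldsymbol Z(\beta)=-\Lambda(S)\log m+\mu\log\log m+O_p(1).$$

Now $\boldsymbol{\mathcal V}^m(S)=\int\boldsymbol\ell\,d\boldsymbol P^m_S-\log\boldsymbol Z(1)$. Jensen's inequality for $e^{-\boldsymbol\ell/2}$ and the bound $\boldsymbol\ell\le \boldsymbol U$ yield
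$$2\log\frac{\boldsymbol Z(1)}{\boldsymbol Z(1/2)}\le\int\boldsymbol\ell\,d\boldsymbol P_S^m\le\boldsymbol U .$$
So the integral is $O_p(1)$, and the theorem follows. ∎

### Theorem 2

Necessity follows from the properties of $\mathrm{rlct}$ listed above. For sufficiency, let $v$ be positive, monotone and rational. Below, $T$ ranges over nonempty coalitions.

Put $\delta:=\frac12\min_Tv(T)$. Choose integers $a\ge2^{n+1}/\delta$ and $d>a\,v(N)$, and set
$$M:=d/\delta>a,\qquad e_T:=\frac{1-a/M}{v(T)-\delta}\in(0,1/\delta).$$
Then $2\sum_Te_T\le a$, and
$$v(T)=\frac aM\cdot\frac da+\Bigl(1-\frac aM\Bigr)\frac1{e_T}.\tag{3}$$
This is a convex combination and $v(T)<d/a$. Hence $1/e_T<v(T)$.

Choose distinct numbers $c_T\in(0,1)$. For $\theta\in\mathbb R^d\setminus\{0\}$, let $r:=\|\theta\|$ and $s:=\theta_1^2/r^2$, and define
$$G_i:=r^a\prod_{T\ni i}|s-c_T|^{e_T}+r^M,\qquad G_S:=\sum_{i\in S}G_i .$$
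We claim that $\mathrm{rlct}(G_S)=v(S)$ for $S\neq\emptyset$. In the variables $(r,s)$, Lebesgue measure is proportional to $r^{d-1}dr$ times a Beta distribution, whose density is continuous and positive on $(0,1)$.

If $s$ is bounded away from all $c_T$ with $T\supseteq S$, then $G_S\asymp r^a$. Indeed, near any other $c_T$, a player in $S\setminus T$ contributes a term of this order. On this region, $G_S^{-c}$ is integrable if and only if $c<d/a$.

If $s=c_T+u$ with $T\supseteq S$ and $u$ small, then $G_S\asymp r^a(|u|^{e_T}+r^{M-a})$. For $c>1/e_T$, integrating $G_S^{-c}$ over $u$ gives a quantity $\asymp r^{-ac+(M-a)(1/e_T-c)}$. This is integrable against $r^{d-1}dr$ if and only if $Mc<d+(M-a)/e_T$. By (3), that means $c<v(T)$. Since $1/e_T<v(T)$, the threshold on this region is $v(T)$. Therefore
$$\mathrm{rlct}(G_S)=\min\Bigl\{d/a,\ \min_{T\supseteq S}v(T)\Bigr\}=v(S).$$

It remains to clear denominators. Take an even integer $p>0$ such that $pM$ and all $pe_T$ are integers. Then
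$$g_i:=r^{\,pa-2p\sum_{T\ni i}e_T}\prod_{T\ni i}(\theta_1^2-c_Tr^2)^{pe_T}$$
is a polynomial, because the exponent of $r$ is even and nonnegative. Let $f_i$ have the components $g_i$, $\theta_j^{pM}$ and $\theta_j^{pM+1}$ for $1\le j\le d$. This map is injective, since one of the last two exponents is odd. The Gaussian model with these means has $h_i=\frac12\|f_i\|^2\asymp G_i^{2p}$, so its rate game is $v/(2p)$.

Finally, take $2p$ independent copies in disjoint variables, with a uniform prior on a cube centered at $0$. The rate game is now $v$. ∎

### Theorem 3

The proof uses only that each $h_i$ is a nonnegative analytic germ with an isolated zero at $0$. If $k=1$, each $h_i$ is comparable to a power of $|\theta|$, so $\Lambda(S)=\max_{i\in S}\Lambda(\{i\})$. We then assign all of $\Lambda(N)$ to one maximizing player. Assume from now on that $k\ge2$.

**Resolution of singularities.** By the Łojasiewicz inequality, $h_i\ge c\|\theta\|^L$ near $0$ for some $c>0$ and integer $L$. Let $\mathfrak a_i\subset\mathbb R[\theta]$ be generated by the degree-$L$ Taylor polynomial of $h_i$ and all monomials of degree $L$. Put $\mathfrak a_S:=\sum_{i\in S}\mathfrak a_i$ for $S\ne\emptyset$. Then $h_S$ is comparable to the sum of the absolute values of the generators of $\mathfrak a_S$, whose only common complex zero is $0$.

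By Hironaka (1964), there is a composition $\pi:Y\to\mathbb C^k$ of blow-ups over $0$, defined over $\mathbb R$, with the following properties:

- $Y$ is smooth and every $\mathfrak a_S\mathcal O_Y$ is invertible.
- $E:=\pi^{-1}(0)$ is a simple normal crossing divisor whose $\mathbb R$-irreducible components are smooth.

Let $E_j$ be the complex irreducible components of $E$. By the second property, each is equal to or disjoint from its conjugate. Let $A_j-1$ be the order of the Jacobian of $\pi$ along $E_j$, and let $d_{ij}\ge1$ be the order of $\mathfrak a_i$ along $E_j$.

A *stratum* is a connected component of an intersection of some $E_j$. The *dual complex* $\mathcal D$ has a vertex for each $E_j$, and an $r$-simplex for each stratum cut out by $r+1$ of them. It has dimension at most $k-1$ and is contractible (de Fernex et al., 2017, Theorem 2).

Complex conjugation $\sigma$ acts on $\mathcal D$. If $\sigma$ preserves a stratum, then each $E_j$ containing that stratum meets its conjugate and so is preserved. Hence the fixed set $\mathcal D^\sigma$ is the subcomplex of invariant strata. Let $\mathcal R\subseteq\mathcal D^\sigma$ be the subcomplex of strata that contain a real point. An invariant point is real, so
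$$\text{every }(k-1)\text{-cell of }\mathcal D^\sigma\text{ belongs to }\mathcal R.\tag{4}$$

Near a real point of $E$, both $h_S\circ\pi$ and the Jacobian are comparable in absolute value to monomials. Changing variables gives the usual formula (cf. Saito, 2007, Corollary 1):
$$\Lambda(S)=\min_{j\in\mathcal R}\frac{A_j}{\min_{i\in S}d_{ij}}.\tag{5}$$
The same minimum over all vertices of $\mathcal D$ is the complex threshold $\mathrm{lct}(\mathfrak a_S)$.

For $t\in\mathbb R^n_{\ge0}$, put $g_j:=A_j-\sum_it_id_{ij}$. Let $\mathcal Z_t\subseteq\mathcal D$ consist of the cells all of whose vertices satisfy $g_j\le0$. This subcomplex is $\sigma$-invariant. Below, *acyclic* means nonempty with zero reduced homology over $\mathbb F_2$.

**Claim 1.** *$\mathcal R$ is nonempty and connected.*

*Proof.* Consider the closures in $Y(\mathbb R)$ of the preimages of the real punctured balls $\{0<\|\theta\|\le r\}$. They are nested, nonempty and compact, and they are connected because $k\ge2$. Their intersection is $E(\mathbb R)$, since $E(\mathbb R)$ is nowhere dense in the manifold $Y(\mathbb R)$. So $E(\mathbb R)$ is nonempty and connected. It is the union of the finitely many closed sets $E_j(\mathbb R)$, and two of these meet only if their vertices are joined by an edge of $\mathcal R$. ∎

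The next claim is a local counterpart of a theorem of Nakamura (2021) on log Fano pairs. Its proof follows the method of de Fernex et al. (2017). The terminology is that of Kollár & Mori (1998).

**Claim 2.** *If $k\le3$, then $\mathcal Z_t$ is empty or acyclic.*

*Proof.* Suppose that $\mathcal Z_t\neq\emptyset$. Increasing $t$ slightly does not change $\mathcal Z_t$, so we may assume that $t$ is rational and no $g_j$ is zero.

Each divisor $-\sum_jd_{ij}E_j$ is globally generated. By Bertini's theorem, there is an effective divisor $H\sim_{\mathbb Q}-\sum_{i,j}t_id_{ij}E_j$ with coefficients below $1$ and no component in $E$, such that $H+E$ has simple normal crossing support. For a small rational $\varepsilon>0$, put
$$\Delta:=\sum_{g_j<0}E_j+(1-\varepsilon)\sum_{g_j>0}E_j+H .$$
The pair $(Y,\Delta)$ is dlt, the dual complex of $\lfloor\Delta\rfloor$ is $\mathcal Z_t$, and
$$K_Y+\Delta\sim_{\mathbb Q}P-Q,\qquad P:=\sum_{g_j>0}(g_j-\varepsilon)E_j,\qquad Q:=\sum_{g_j<0}|g_j|E_j .$$

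Run the $(K_Y+\Delta)$-minimal model program over $\mathbb C^k$. In dimension at most three, it exists and terminates (Kollár et al., 1992). We keep the same letters for the transforms of the divisors. Each step is a flip or a divisorial contraction of a ray $R$ with $(P-Q)\cdot R<0$, so one of two cases occurs.

- If $Q\cdot R>0$, some component of $\lfloor\Delta\rfloor$ has positive intersection with $R$. Under exactly this condition, Theorem 19 of de Fernex et al. (2017) states that the dual complex of $\lfloor\Delta\rfloor$ collapses onto the new one.
- If $P\cdot R<0$, the exceptional locus of the step lies in $\operatorname{Supp}P$. The components of $P$ have fractional coefficients in the dlt boundary $\Delta$, so they contain no stratum of $\lfloor\Delta\rfloor$. The new strata are precisely the transforms of the old strata not contained in the exceptional locus (ibid., the paragraph before Lemma 16). So the dual complex is unchanged.

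The program ends with $\pi':Y'\to\mathbb C^k$, where the exceptional divisor $P-Q$ is $\pi'$-nef. The negativity lemma (Kollár & Mori, 1998, Lemma 3.39) gives $Q-P\ge0$, so $P=0$ on $Y'$. Thus $Z':=\lfloor\Delta\rfloor$ contains every $\pi'$-exceptional divisor, and its dual complex is homotopy equivalent to $\mathcal Z_t$. Since $\mathbb C^k$ is smooth, the exceptional locus of $\pi'$ has pure codimension one. By Zariski's main theorem, $Z'=\pi'^{-1}(0)$ and this fiber is connected. So $\mathcal Z_t$ is connected.

Let $U\subset Y'$ be the preimage of a ball centered at $0$. Then $U\setminus Z'$ is a punctured ball in $\mathbb C^k$, so it is simply connected. Since $U$ is normal, $\pi_1(U\setminus Z')\to\pi_1(U)$ is surjective, and $U$ is simply connected too. Shrinking the ball and using properness gives $H^1(Z';\mathbb F_2)=\varinjlim H^1(U;\mathbb F_2)=0$. The Mayer–Vietoris spectral sequence embeds the first cohomology of the dual complex into $H^1(Z';\mathbb F_2)$. Hence $H_1(\mathcal Z_t;\mathbb F_2)=0$.

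Finally, $\mathcal D$ is contractible of dimension at most two, so it has no nonzero $2$-cycles. Neither does its subcomplex $\mathcal Z_t$. ∎

We now pass from complex to real points.

**Claim 3.** *If $k\le3$, then $\mathcal R$ is acyclic, and $\mathcal R\cap\mathcal Z_t$ is empty or acyclic. If $k=2$, then $\mathcal R\cap\mathcal Z_t$ is nonempty whenever $\mathcal Z_t$ is.*

*Proof.* Smith's theorem states that the fixed set of a simplicial involution of a finite acyclic complex is acyclic (Bredon, 1972, Ch. III). We apply it after barycentric subdivision. It shows that $\mathcal D^\sigma$ is acyclic and, by Claim 2, that $\mathcal Z_t^\sigma$ is acyclic when $\mathcal Z_t\ne\emptyset$.

Let $\mathcal W$ be any connected subcomplex with $\mathcal R\subseteq\mathcal W\subseteq\mathcal D^\sigma$. It contains every $2$-cell of $\mathcal D^\sigma$, by (4) if $k=3$ and vacuously if $k=2$. A $1$-cycle in $\mathcal W$ bounds a $2$-chain in $\mathcal D^\sigma$, and this chain therefore lies in $\mathcal W$. Also, $\mathcal W$ has no nonzero $2$-cycles. So $\mathcal W$ is acyclic.

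By Claim 1, this applies to $\mathcal W=\mathcal R$. If $\mathcal R\cap\mathcal Z_t\neq\emptyset$, it also applies to $\mathcal W=\mathcal R\cup\mathcal Z_t^\sigma$. Then $\mathcal R$, $\mathcal Z^\sigma_t$ and their union are all acyclic. By the Mayer–Vietoris sequence, so is their intersection, which equals $\mathcal R\cap\mathcal Z_t$.

If $k=2$, then $\mathcal D^\sigma$ is a connected graph. By (4), all its edges lie in the nonempty subcomplex $\mathcal R$. Hence $\mathcal R=\mathcal D^\sigma$ and $\mathcal R\cap\mathcal Z_t=\mathcal Z_t^\sigma$, which proves the last assertion. ∎

**The minimax step.** Extend $j\mapsto A_j$ and $j\mapsto d_{ij}$ to functions $A$ and $d_i$ on $\mathcal R$ that are affine on each cell. Fix a cell and a point of its stratum. In the local ring at that point, the principal ideal $\mathfrak a_N\mathcal O_Y$ is the sum of the ideals $\mathfrak a_i\mathcal O_Y$, so it equals one of them by Nakayama's lemma. Hence a single player $i$ minimizes $d_{ij}$ at all vertices $j$ of the cell. Together with (5), this gives
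$$A(x)\ge\Lambda(N)\min_id_i(x)\qquad\text{for all }x\in\mathcal R.\tag{6}$$

Fix $0<c<\Lambda(N)$ and let $\Sigma:=\{t\in\mathbb R^n_{\ge0}:t(N)=c\}$. Define
$$O_t:=\Bigl\{x\in\mathcal R:A(x)\le\sum_it_id_i(x)\Bigr\},\qquad B_x:=\operatorname*{arg\,min}_{t\in\Sigma}\sum_it_id_i(x).$$
The compact polyhedron $O_t$ deformation retracts onto $\mathcal R\cap\mathcal Z_t$. Indeed, a point of $O_t$ puts positive total barycentric weight on the vertices with $g_j\le0$. Delete its other weights and renormalize. The segment to the resulting point stays in $O_t$, and the construction is continuous and compatible with faces.

Suppose that $O_t\neq\emptyset$ for every $t\in\Sigma$. By Claim 3, the map $(t,x)\mapsto B_x\times O_t$ has acyclic values and is defined on the acyclic polyhedron $\Sigma\times\mathcal R$. Its graph is closed. For compact polyhedra, acyclicity over $\mathbb F_2$ implies acyclicity over $\mathbb Q$.

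The theorem of Eilenberg & Montgomery (1946) states that a set-valued self-map of a compact $\mathbb Q$-acyclic polyhedron, with closed graph and $\mathbb Q$-acyclic values, has a fixed point. Its use for saddle points goes back to Debreu (1952). At a fixed point $(t,x)$,
$$A(x)\le\sum_it_id_i(x)=c\min_id_i(x).$$
This contradicts (6), because $\min_i d_i(x)\ge1$.

So $O_t$ is empty for some $t\in\Sigma$. For every vertex $j$ of $\mathcal R$ and every nonempty $S$, we then have
$$t(S)\min_{i\in S}d_{ij}\le\sum_it_id_{ij}<A_j .$$
By (5), $t(S)<\Lambda(S)$. Letting $c\uparrow\Lambda(N)$ and passing to a convergent subsequence gives the required allocation.

For the last assertion of the theorem, apply this result to the players of a coalition $S$ and extend $t$ by zero. By monotonicity, $t(T)=t(T\cap S)\le\Lambda(T)$ for all $T$. For any fractional cover of $S$,
$$\Lambda(S)=t(S)\le\sum_T\beta_T\,t(T)\le\sum_T\beta_T\Lambda(T).$$
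Covering $S$ by itself shows that $\rho_k\ge1$. ∎

### Theorem 4

*Lower bound.* In model (1), $h_2\asymp y^{2b}+\sum_jx_j^{2L}$ and $h_1+h_2\asymp y^{2b}+\sum_jx_j^4$. Therefore
$$\Lambda(\{2\})=\frac1{2b}+\frac{k-1}{2L},\qquad\Lambda(\{1,2\})=\frac1{2b}+\frac{k-1}4 .$$
Consider the set where $|x_j|\le\varepsilon^{1/(2L)}$ for all $j$ and $\bigl|y-\|x\|^{2/b}\bigr|\le\varepsilon^{1/2}$. On it, $h_1=O(\varepsilon)$. Comparing its volume with (2) gives
$$\Lambda(\{1\})\le\frac12+\frac{k-1}{2L}.$$
For $b=1$, equality holds by the substitution $y\mapsto y+\|x\|^2$, which verifies the numbers in Section 2. In general,
$$\frac{\Lambda(\{1,2\})}{\Lambda(\{1\})+\Lambda(\{2\})}\ge\frac{\frac1{2b}+\frac{k-1}4}{\frac12+\frac1{2b}+\frac{k-1}L}\longrightarrow\frac{k-1}2\qquad(b,L\to\infty).$$

*Upper bound.* For a real plane $W$ through $0$, let $\Lambda_W(S):=\mathrm{rlct}(h_S|_W)$. We show that for almost every $W$,
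$$\Lambda_W(S)\le\Lambda(S)\le\tfrac k2\Lambda_W(S)\qquad\text{for all }S\neq\emptyset.\tag{7}$$

Apply the last assertion of Claim 3 on $W$, to the single ideal $\mathfrak a_S|_W$ with $t=\mathrm{lct}(\mathfrak a_S|_W)$. It shows that a real vertex attains the complex threshold. The complex threshold cannot increase under restriction to a smooth subvariety (Demailly & Kollár, 2001). Hence
$$\Lambda_W(S)=\mathrm{lct}(\mathfrak a_S|_W)\le\mathrm{lct}(\mathfrak a_S)\le\Lambda(S).$$

For the other inequality, let $W$ be uniformly random and let $B$ be a small ball. Polar coordinates give
$$\mathbb E_W\int_{W\cap B}h_S^{-c}=C_k\int_Bh_S^{-c}\,\|\theta\|^{2-k}\,d\theta .$$
If $0<c<2\Lambda(S)/k$, choose $p>k/2$ with $cp<\Lambda(S)$. The conjugate exponent $p'$ satisfies $(k-2)p'<k$, so the right side is finite by Hölder's inequality. Taking all rational $c$ and all $S$ proves (7).

By Theorem 3, $\Lambda_W$ is fractionally subadditive. So for any fractional cover of $S$,
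$$\Lambda(S)\le\tfrac k2\Lambda_W(S)\le\tfrac k2\sum_T\beta_T\Lambda_W(T)\le\tfrac k2\sum_T\beta_T\Lambda(T).\qquad∎$$

### Corollary 1

For $k\ge4$, the inequality fails by Theorem 4. For $k\le3$, apply Theorem 3 to the functions $h_i+\|\theta\|^{2L}$, whose zeros are isolated. With monotonicity, this gives
$$\mathrm{rlct}(h_1+h_2)\le\mathrm{rlct}(h_1+\|\theta\|^{2L})+\mathrm{rlct}(h_2+\|\theta\|^{2L}).$$
It suffices to show that $\limsup_{L\to\infty}\mathrm{rlct}(h+\|\theta\|^{2L})\le\mathrm{rlct}(h)$.

On a real analytic resolution of $h$, choose a point over $0$ at which the threshold is attained. In suitable coordinates $z$ centered there, $h$ and the Jacobian are units times $\prod_j z_j^{d_j}$ and $\prod_j z_j^{A_j-1}$, with $A_1/d_1=\mathrm{rlct}(h)$. For $2L\ge d_1$, we have $h+\|\theta\|^{2L}=O(\varepsilon)$ on the box where $|z_1|\le\varepsilon^{1/d_1}$ and $|z_j|\le\varepsilon^{1/(2L)}$ for $j\ge2$. Comparing the volume of its image with (2) gives
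$$\mathrm{rlct}(h+\|\theta\|^{2L})\le\mathrm{rlct}(h)+\frac1{2L}\sum_{j\ge2}A_j .\qquad∎$$

### Corollary 2

The convergence follows from Theorem 1 and the linearity of $\phi$. The limit is rational, and monotonicity gives $\phi(i;\Lambda)\ge\Lambda(\{i\})/n>0$. Conversely, a positive rational vector $w$ is the Shapley value of the game $S\mapsto w(S)$, which is a rate game by Theorem 2.

If $k\le3$, Theorem 3 bounds every marginal contribution of player $i$ by $\Lambda(\{i\})$, and $\phi(i;\Lambda)$ is an average of these contributions. If $k\ge4$, take model (1) with $b=1$ and $L=13$. Then, for both players,
$$\phi(i;\Lambda)=\frac{k+1}8>\frac12+\frac{k-1}{26}=\Lambda(\{i\}).\qquad∎$$
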